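# Global Analysis of Oja's Subspace Flow in Recurrent and Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the averaged differential equation of Oja's subspace algorithm when the delayed outputs of a linear network are fed back, with unit gain, as additional inputs. The input is stationary, with exponentially decaying autocovariance. For every nonwhite scalar input, and for multichannel inputs that satisfy a positivity condition, the poles of the network converge from every controllable initial weight matrix of norm at most one. All but a bounded number of them tend to the unit circle, and the bound does not depend on the size of the network. For scalar inputs, the limiting frequencies lie where the power spectrum is at least its mean. Under further conditions on the zeros of the autocovariance generating function, we prove convergence of the weights and, for scalar inputs, find the exact rate. Without the positivity condition the weights can oscillate forever. For white inputs the poles are conserved, and we find the limit, up to an orthogonal change of basis, from every stable initial network. It follows that a linear feedforward network of any depth converges from all initial weights, with an exponent independent of the depth.**

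***Index Terms*—Convergence rate, criticality, global convergence, Hebbian learning, recurrent networks.**

## I. Introduction

A network that summarizes a time series needs some memory of it, and the simplest way to provide one is to feed the outputs back. If the synapses are Hebbian, the statistics that drive learning then depend on the weights being learned. A similar difficulty occurs in a multilayer network, where each layer learns from a signal that the layers below keep changing. This paper asks what becomes of principal component extraction in these two situations.

For an input vector $\xi(s)$, Oja's subspace algorithm [1], [2] is

$$M(s)=M(s-1)+\gamma\{\xi(s)-M(s-1)y(s)\}y^T(s),\qquad y(s)=M^T(s-1)\xi(s). \tag{1}$$

Averaging leads to the ordinary differential equation (ODE)

$$\dot M=ZM-MM^TZM,\qquad Z=\mathbb E(\xi\xi^T). \tag{2}$$

For constant $Z$ this equation is well understood. Yan, Helmke, and Moore [3] gave an explicit representation of its solutions. Chen, Hua, and Yan [4] used it to find how the limit depends on the initial weights, allowing rank deficiency, multiple eigenvalues, and singular $Z$. Later global results cover an ordered variant of the flow [5], nonsymmetric $Z$ [6], and a Hebbian/anti-Hebbian network [7]. None of these networks carries a state from one sample to the next. Recurrent connections under other Hebbian rules are analyzed in [8] and [9].

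Now let $x(s)\in\mathbb R^n$ be a stationary time series and $y(s)\in\mathbb R^p$. Put

$$\xi(s)=\begin{bmatrix}y(s-1)\\ x(s)\end{bmatrix},\qquad M^T=[A\ \ B],\qquad\text{so that}\quad y(s)=Ay(s-1)+Bx(s). \tag{3}$$

Voegtlin [10] proposed this network, with a gain factor in the feedback path, under the name recursive principal components analysis. We treat unit gain. As usual in the ODE method [11], $Z$ is the steady-state covariance for frozen weights. It now depends on $M$ and is defined only while the network is stable. We know of no earlier global analysis of this equation. Our convergence results concern the ODE and not the long-run behavior of recursion (1).

Assuming that the autocovariance of $x$ decays exponentially, we take up the three questions of [4].

1) *Global convergence.* Let the initial network be controllable, with $\|M(0)\|\le1$. For every nonwhite scalar input, and for multichannel inputs satisfying Condition (P) below, the poles converge. The number that stay inside the unit disk is bounded in terms of the input alone. Under a zero-free condition, the whole recurrent matrix converges to an orthogonal matrix.

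2) *Dependence on the initial weights.* For white input the poles never move. We determine the limit, up to an orthogonal change of basis, for every stable initial network. This result contains the limit formula of [4] and covers feedforward networks of any depth.

3) *Rates.* We find the exact exponent for scalar inputs in the zero-free case of 1), and the best exponent valid for all networks in 2).

Nearly orthogonal recurrent matrices are known to support long memory [12], and self-tuning to marginal stability has been reported for an anti-Hebbian model [13]. The first result shows that Oja's flow produces such matrices without any tuned parameter. The mechanism is that Oja's rule acts on $A$ as a similarity transformation plus a state feedback. Flows by similarity appear in balanced realization theory [14] and in the plasticity rule of [15], which was designed to have this form. An equivalence of deep and shallow networks was found in [16] for Riemannian gradient descent on orthogonal layers.

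Section II represents the solutions and proves that they exist for all time. Section III contains the convergence theorems. Section IV tests their hypotheses on exactly solvable examples, and Section V concludes.

## II. Representation of Solutions

Let $x$ have mean zero, and put $C_j=\mathbb E[x(s-j)x^T(s)]$ and $C=C_0$. Throughout, $\|C_j\|$ decays exponentially in $|j|$. The *poles* are the eigenvalues of $A$, and $A$ is *stable* if they lie in $|z|<1$. For stable $A$,

$$Z=\begin{bmatrix}\Sigma&V\\ V^T&C\end{bmatrix},\qquad \Sigma=\sum_{k,l\ge0}A^kBC_{k-l}B^T(A^T)^l,\qquad V=\sum_{j\ge1}A^{j-1}BC_j. \tag{4}$$

Here $\Sigma$ is the output covariance, so stationarity gives $M^TZM=\Sigma$. Hence (2) becomes

$$\dot A=A\Sigma-\Sigma A+BV^T,\qquad \dot B=BC+AV-\Sigma B. \tag{5}$$

The right side is smooth on the open set where $A$ is stable. We use the following notation.

- $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ is the Frobenius norm. The superscript $H$ denotes conjugate transposition. Inequalities between Hermitian matrices refer to the semidefinite order.
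- *Analytic* means analytic in a neighborhood of the closed unit disk. If $h$ is analytic, then $h(A)$ is bounded on $\|A\|\le1$ by the sum of the moduli of its Taylor coefficients.
- $r(z)=\sum_{j\ge1}C_jz^{j-1}$ and $g(z)=zr(z)$. Both are analytic. The input is *white* if $r\equiv0$.
- $S(\omega)=C+g(e^{i\omega})+g(e^{i\omega})^H\ge0$ is the power spectrum. Its mean is $C$.
- $K=[B\ \ AB\ \cdots\ A^{p-1}B]$. The network is *controllable* if $K$ has rank $p$.
- $G=\sum_{k\ge0}A^kBB^T(A^T)^k$ and $\Delta=I-M^TM=I-AA^T-BB^T$.
- $\Gamma$ is the companion matrix of the characteristic polynomial of $A$, arranged so that the Cayley–Hamilton theorem gives $AK=K(\Gamma\otimes I_n)$.

Constants $c$, and those implied by $O(\cdot)$, may depend on the input and the initial weights.

Let $A$ be stable. A telescoping sum, and the bound $\sum_j\|C_j\|$ on the block Toeplitz operator $(C_{k-l})$, give

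$$I-G=\sum_{k\ge0}A^k\Delta(A^T)^k,\qquad 0\le\Sigma\le cG. \tag{6}$$

Call $M$ *admissible* if $\|M\|\le1$ and the network is controllable. An admissible network is stable. Indeed, $\|A\|\le1$, and if $v^HA=\zeta v^H$ with $|\zeta|=1$, then $\Delta\ge0$ forces $v^HB=0$. Hence $v^HK=0$ and $v=0$.

The next theorem replaces the explicit solution used in [4].

*Theorem 1:* Along a solution of (5), define $L$ and $\Phi$ by

$$\dot L=L\Sigma,\qquad \dot\Phi=\Phi\mathcal H,\qquad L(0)=I,\quad\Phi(0)=I,\qquad \mathcal H=\sum_{j\ge0}\Gamma^j\otimes C_j+T. \tag{7}$$

The blocks of $T$ are $T_{ik}=V^TA^{k-1-i}B$ for $0\le i<k<p$, and zero otherwise. Then

$$K(t)=L^{-1}K(0)\Phi,\qquad \Delta(t)=L^{-1}\Delta(0)L^{-T}, \tag{8}$$

and every scalar analytic function $h$ satisfies

$$\frac{d}{dt}\operatorname{tr}h(A)=\operatorname{tr}[h'(A)BV^T]. \tag{9}$$

If $M(0)$ is admissible, then the solution exists and is admissible for all $t\ge0$, and $\Sigma$ and $\dot M$ are bounded.

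*Proof:* See the Appendix. □

We also need two standard facts, whose proofs we include. The first is a form of von Neumann's inequality. The second belongs to the theory of slowly varying linear systems [17].

*Lemma 1:* Let $A$ be stable with $\|A\|\le1$. Let $\Theta(z)=\sum_j\Theta_jz^j$ be analytic with real $n\times n$ coefficients, and suppose that $\Theta+\Theta^H\ge2\delta I$ on $|z|=1$. Then every real $p\times n$ matrix $X$ satisfies

$$\operatorname{tr}\Big[X^T\sum_{j\ge0}A^jX\Theta_j\Big]\ge\delta\|X\|_F^2.$$

*Proof:* The matrix

$$\mathcal P(\omega)=(I-e^{-i\omega}A)^{-1}(I-AA^T)(I-e^{i\omega}A^T)^{-1}=\sum_{j\ge0}e^{-ij\omega}A^j+\sum_{j\ge1}e^{ij\omega}(A^T)^j$$

is positive semidefinite and has mean $I$. The trace in question is the mean over $\omega$ of $\operatorname{tr}[X^T\mathcal PX\,\Theta(e^{i\omega})]$. The real part of this integrand is at least $\delta\operatorname{tr}(X^T\mathcal PX)$. □

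*Lemma 2:* Let $N(t)$ be a bounded, continuously differentiable real matrix with $\dot N\to0$. Suppose that its characteristic polynomial converges, and let $\beta$ be the largest real part of a root of the limit. If $\dot\Psi=(N+o(1))\Psi$ and $\Psi(0)=I$, then $t^{-1}\ln\|\Psi(t)\|\to\beta$.

*Proof:* Choose a real $\sigma$ such that $2\sigma$ is not a sum of two limiting eigenvalues. For large $t$, the equation

$$(N-\sigma I)^TP+P(N-\sigma I)=I$$

has a unique solution $P(t)$. It is symmetric and bounded, and $\dot P\to0$. Hence there is a $t_0$ after which $v^TPv$ is nondecreasing for every $v(t)=e^{-\sigma t}\Psi(t)v_0$.

If $\sigma>\beta$, then $P\le-cI$ for large $t$, with $c>0$, so every such $v$ is bounded. If $\sigma<\beta$ and $t_0$ is large, then $N(t_0)$ has an eigenvalue with real part above $\sigma$. Its eigenvector shows that $P(t_0)$ has a positive eigenvalue. Some $v$ therefore has $v^TPv>0$ at $t_0$ and stays bounded away from zero. Let $\sigma$ tend to $\beta$ from both sides. □

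## III. Main Results

For correlated inputs we use the following hypothesis.

*Condition (P):* $r(z)=\varphi(z)\Theta(z)$, where $\varphi\not\equiv0$ is scalar, both factors are analytic with real Taylor coefficients, and $\Theta(z)+\Theta(z)^H>0$ on $|z|=1$.

Every nonwhite scalar input satisfies (P) with $\varphi=r$ and $\Theta=1$. Multichannel examples are given in Remark 1. Condition (P) implies $C>0$, because $Cv=0$ implies $r(z)v\equiv0$.

*Main Theorem:* Assume (P), and let $d$ be the number of zeros of $\varphi$ in $|z|<1$, counted with multiplicity. For every $p$ and every admissible $M(0)$, the following hold.

1) The poles converge as $t\to\infty$, and $M^TM=I+O(e^{-\kappa t})$ whenever $0<\kappa<\lambda_{\min}(C)$.

2) At least $p-nd$ of the limiting poles lie on the unit circle. More precisely, each limit point of the weights has, in some orthonormal basis of $\mathbb R^p$, the form

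$$A=\begin{bmatrix}A_1&0\\0&A_2\end{bmatrix},\qquad B=\begin{bmatrix}0\\B_2\end{bmatrix}. \tag{10}$$

Here $A_1$ is orthogonal, $A_2$ is stable and of order at most $nd$, and $\varphi(A_2)=0$.

3) If $\varphi$ has no zero in $|z|\le1$, then $B(t)\to0$ and $A(t)$ converges to an orthogonal matrix.

*Proof:* Put $X=\varphi(A)B$. By (4) and (P),

$$V=\sum_{j\ge0}A^jX\Theta_j,\qquad\text{so that}\quad \|V\|_F\le c\|X\|_F.$$

Let $f'=\varphi$ and $f(0)=0$. Equation (9) and Lemma 1 give, for some $\delta>0$,

$$\frac d{dt}\operatorname{tr}f(A)=\operatorname{tr}(X^TV)\ge\delta\|X\|_F^2. \tag{11}$$

Since $\|A\|\le1$, the function $\operatorname{tr}f(A)$ is bounded. The derivative $\dot X$ is also bounded, by Theorem 1. Therefore

$$\int_0^\infty\|X\|_F^2\,dt<\infty,\qquad X\to0,\qquad V\to0. \tag{12}$$

We first prove that the poles converge. Let $h$ be a complex polynomial such that $\chi=h'/\varphi$ is analytic. By (9),

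$$\Big|\frac d{dt}\operatorname{tr}h(A)\Big|=\big|\operatorname{tr}[\chi(A)XV^T]\big|\le c\|X\|_F^2.$$

Thus $\operatorname{tr}h(A(t))$ converges.

Let $q_1$ and $q_2$ be limit points of the characteristic polynomial of $A(t)$. Take any $\zeta$ in the closed disk with $\varphi(\zeta)\ne0$. Hermite interpolation gives a polynomial $h$ with three properties:

- $h(\zeta)=1$;
- $h$ vanishes at every root of $q_1q_2$ other than $\zeta$;
- at each zero of $\varphi$ in the closed disk, $h$ vanishes to higher order than $\varphi$.

Then $h'/\varphi$ is analytic. The limit of $\operatorname{tr}h(A)$ equals the multiplicity of $\zeta$ as a root of $q_1$, and also as a root of $q_2$. So the limit polynomials can differ only in their multiplicities at the finitely many zeros of $\varphi$, and they form a finite set. The set of limit points of a bounded continuous curve is connected. Hence there is only one limit polynomial. Denote its roots by $\zeta_1,\dots,\zeta_p$.

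Next we show that the weights become orthonormal. We now know that $\Gamma\to\Gamma_\infty$, and (12) gives $T\to0$. Thus

$$\mathcal H\to\mathcal H_\infty=\sum_{j\ge0}\Gamma_\infty^j\otimes C_j.$$

Triangularizing $\Gamma_\infty$ shows that the eigenvalues of $\mathcal H_\infty$ are those of the matrices $C+g(\zeta_i)$. On the unit circle, the Hermitian part of $C+g$ is $(C+S)/2\ge C/2$. By the minimum principle, this bound also holds inside the disk. Every eigenvalue of $\mathcal H_\infty$ therefore has real part at least $\lambda_{\min}(C)/2$.

Apply Lemma 2 with $N=-\mathcal H_\infty$ and $\Psi=\Phi^{-1}$. It gives $\|\Phi^{-1}\|^2=O(e^{-\kappa t})$. Let $K(0)^+$ be a right inverse of $K(0)$. Then (8) yields

$$L^{-1}=K\Phi^{-1}K(0)^+,\qquad 0\le\Delta\le ce^{-\kappa t}KK^T. \tag{13}$$

Since $\|K\|\le\sqrt p\,\|B\|\le\sqrt p$, this proves 1). Moreover, $\sum_kA^kKK^T(A^T)^k\le pG\le pI$. Hence (6) and (13) also give

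$$G=I+O(e^{-\kappa t}), \tag{14}$$

however quickly the poles approach the circle.

To prove 2), let $(A,B)$ be a limit point. By (12) and (13),

$$AA^T+BB^T=I,\qquad \varphi(A)B=0.$$

Let $\mathcal C$ be the range of its matrix $K$. This subspace is invariant under $A$, so $\mathcal C^\perp$ is invariant under $A^T$. For $v\in\mathcal C^\perp$ we have $B^Tv=0$, and hence $AA^Tv=v$. Thus $A^T$ maps $\mathcal C^\perp$ isometrically onto itself, with inverse $A$. The decomposition $\mathcal C^\perp\oplus\mathcal C$ gives (10) with $A_1$ orthogonal.

The pair $(A_2,B_2)$ is admissible, so $A_2$ is stable. Since $\varphi(A)A^jB=0$ for all $j$, we have $\varphi(A_2)=0$. The minimal polynomial of $A_2$ therefore has degree at most $d$. It follows that $\mathcal C$ is spanned by the columns of $A^jB$ with $0\le j<d$, and so $\dim\mathcal C\le nd$.

Finally we prove 3). Since $V=O(\|B\|)$, the identity $\Sigma=M^TZM$ gives $\Sigma=A\Sigma A^T+O(\|B\|^2)$. By (13),

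$$\|I-A^TA\|=\|I-AA^T\|=\|\Delta+BB^T\|=O(\|B\|^2).$$

Substitution in (5) gives

$$\dot A=A\Sigma(I-A^TA)+O(\|B\|^2)=O(\|B\|^2). \tag{15}$$

If $1/\varphi$ is analytic, then $\|B\|\le c\|X\|_F$. By (12) and (15), $B\to0$ and $\dot A$ is integrable. The limit of $A$ is orthogonal by 1). □

*Remark 1:* Condition (P) holds for the following multichannel inputs. It is unaffected by adding uncorrelated white noise, which changes $C$ but not $r$.

(a) Suppose that $C_j=\rho_jC_*$ for $j\ge1$, where $C_*>0$ and the scalars $\rho_j$ are not all zero. Take $\Theta=C_*$.

(b) Sample a stationary reversible continuous-time Markov process with a spectral gap at equal intervals. Let $x$ be any centered square-integrable function of it with $C>0$. The spectral theorem gives $C_j=\int\tau^j\,d\nu(\tau)$ for $j\ge0$, where $\nu$ is a positive semidefinite matrix measure on $(0,\tau_0]$ and $\tau_0<1$. On the circle, the Hermitian part of $r(z)=\int\tau(1-\tau z)^{-1}d\nu$ is at least $C_1/2>0$. Take $\varphi=1$.

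(c) Let $x(s)=Fx(s-1)+w(s)$ be a stable autoregression with white $w$ and $FC+CF^T>2FCF^T$. Then $r(z)=CF^T(I-zF^T)^{-1}$. On the circle, $r+r^H$ is congruent to $FC+CF^T-2(\operatorname{Re}z)FCF^T>0$. Take $\varphi=1$.

In cases (b) and (c), every admissible network converges to an orthogonal one.

*Remark 2:* The Lyapunov function in (11) depends only on the poles. For scalar input it is $\sum_{j\ge1}C_j\operatorname{tr}(A^j)/j$, which resembles the smoothed periodogram used for frequency estimation in [18].

*Remark 3:* Rank deficiency and singular $C$ reduce to the Main Theorem. Suppose only that $A(0)$ is stable and $\|M(0)\|\le1$, and that (P) holds on the range of $C$. Split $\mathbb R^n$ into the range and kernel of $C$. Split $\mathbb R^p$ into the controllable subspace of $(A(0),B(0)C)$ and its orthogonal complement. Then $A$ and $B$ are block upper triangular, and (5) preserves this form.

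The pair $(A_{11},B_{11})$ is an admissible solution of (5), and $A_{22}$ and $B_{22}$ are constant. The blocks $A_{12}$ and $B_{12}$ equal their initial values multiplied by the matrix $L^{-1}$ of the reduced network. They tend to zero by (13).

For scalar input we can say which frequencies are extracted, and how fast.

*Theorem 2:* Let $n=1$ and $r\not\equiv0$, and let $M(0)$ be admissible.

1) Each limiting pole $e^{i\omega_j}$ on the unit circle satisfies $S(\omega_j)\ge C$. The eigenvalues of $\Sigma(t)$ converge to the numbers $S(\omega_j)$, together with one copy of $C$ for each remaining pole.

2) If the zeros of $r$ in $|z|\le1$ are simple and none lies on $|z|=1$, then $M(t)$ converges.

3) If $r$ has no zero in $|z|\le1$, then

$$\lim_{t\to\infty}\frac1t\ln\|M(t)-M(\infty)\|=-\frac12\min_j\,[S(\omega_j)-C]. \tag{16}$$

*Proof:* See the Appendix. □

We turn to white input, with $C\ne0$ possibly singular. Write $C=\sum_{j=1}^k\lambda_j\Pi_j$, where $\lambda_1>\cdots>\lambda_k>0$ and the $\Pi_j$ are the orthogonal eigenprojectors. Put $\lambda_{k+1}=0$, and let $\Pi_{k+1}$ project onto $\ker C$. With $A_0=A(0)$ and $B_0=B(0)$, define

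$$G_j=\sum_{l\ge0}A_0^lB_0\Pi_jB_0^T(A_0^T)^l,\qquad \mathcal S_j=\operatorname{range}(G_1+\cdots+G_j),\qquad 1\le j\le k.$$

Set $\mathcal S_0=\{0\}$ and $\mathcal S_{k+1}=\mathbb R^p$. These subspaces are invariant under $A_0$, and they take the place of the nested row spaces in [4]. Let $Q_j$ be the orthogonal projector onto $\mathcal S_j\cap\mathcal S_{j-1}^\perp$, and put

$$\bar A=\sum_{j=1}^{k+1}Q_jA_0Q_j,\qquad \bar B=\sum_{j=1}^{k+1}Q_jB_0\Pi_j,\qquad \bar G=Q_{k+1}+\sum_{j=1}^kQ_jG_jQ_j.$$

*Theorem 3:* Let the input be white, let $A_0$ be stable, and let $B_0$ be arbitrary. The solution of (5) exists for all $t\ge0$ and satisfies

$$A=L^{-1}A_0L,\qquad B=L^{-1}B_0e^{tC},\qquad LL^T=I+\sum_{j=1}^k(e^{2\lambda_jt}-1)G_j. \tag{17}$$

In particular, the poles are constant. Moreover, $\bar G>0$, and there is a constant orthogonal matrix $R$ such that

$$A(t)=R^T\bar G^{-1/2}\bar A\,\bar G^{1/2}R+O(e^{-\mu t}),\qquad B(t)=R^T\bar G^{-1/2}\bar B+O(e^{-\mu t}), \tag{18}$$

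where $\mu=\min_{1\le j\le k}(\lambda_j-\lambda_{j+1})$.

*Proof:* See the Appendix. □

*Remark 4:* If $A_0=0$, then $A\equiv0$ and (18) is the limit formula of [4]. For almost every $(A_0,B_0)$, however, the pair $(A_0,B_0\Pi_1)$ is controllable. Then $Q_1=I$ and $B(\infty)(I-\Pi_1)=0$. Thus generic initial feedback, however weak, makes all $p$ neurons encode the history of the top eigenspace alone.

Consider finally a feedforward network $y_l=M_l^Ty_{l-1}$, $l=1,\dots,D$, with $y_0=x$ and arbitrary widths. Let all layers learn simultaneously by (2), so that

$$\dot M_l=(I-M_lM_l^T)\Sigma_{l-1}M_l,\qquad \Sigma_l=M_l^T\Sigma_{l-1}M_l,\qquad \Sigma_0=C. \tag{19}$$

These equations involve only $C$, so the input need not be white.

*Corollary:* For any $C\ne0$, any depth, and all initial weights, every layer in (19) converges, and $M_l(t)-M_l(\infty)=O(e^{-\mu t})$ with the exponent $\mu$ of Theorem 3. Each product $M_1\cdots M_l$ solves the single-layer equation (2) with $Z=C$.

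*Proof:* Let $B$ have first block $M_1^T$ and all other blocks zero. Let $A$ have $M_2^T,\dots,M_D^T$ on its block subdiagonal and zeros elsewhere. Then $A$ is nilpotent. For white input with covariance $C$, we have $\Sigma=\operatorname{diag}(\Sigma_1,\dots,\Sigma_D)$. Equation (5) preserves this block structure and reduces to (19), so Theorem 3 applies.

Since $\dot M_l=\Sigma_{l-1}M_l-M_l\Sigma_l$, the derivative of $W=M_1\cdots M_l$ telescopes to $CW-W\Sigma_l$. Finally, $\Sigma_l=W^TCW$. □

## IV. Examples

The following examples can be worked out exactly, so no numerical integration is needed.

*Example 1:* This example shows a delay line turning into a bank of equally spaced resonators. Let $n=1$, $0<C_1\le C/2$, and $C_j=0$ for $j\ge2$. Start from admissible weights with $M^TM=I$. Then $\Delta\equiv0$, and (22) in the Appendix holds without error terms:

$$\dot A=C_1(I-A^TA).$$

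The right side is symmetric, so $A_-=(A-A^T)/2$ is conserved. By the Main Theorem and Theorem 2, the limit is orthogonal and its eigenvalues have nonnegative real parts. Hence

$$A(\infty)=A_-+(I+A_-^2)^{1/2}.$$

The limiting frequencies thus depend on the initial weights and need not be peaks of $S$.

For the delay line $y(s)=[x(s)\ \cdots\ x(s-p+1)]^T$, the eigenvalues of $A_-$ are $i\cos(j\pi/(p+1))$. The limiting frequencies are

$$\omega_j=\frac\pi2-\frac{j\pi}{p+1},\qquad j=1,\dots,p.$$

As $p$ grows, they fill the whole band in which $S\ge C$. By (16), the convergence exponent is $C_1\sin(\pi/(p+1))$.

*Example 2:* The bound $nd$ is attained. Let $d\ge1$, $C=I$, and $C_{d+1}=I/4$, with all other positive lags zero. Take $\varphi=z^d$. Let the network consist of $n$ delay lines of length $d$. Then $A^d=0$, $V=0$, and $\Sigma=I$. This is an admissible equilibrium of (5) with $nd$ poles at the origin.

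*Example 3:* Condition (P) cannot simply be dropped. Take $p=1$ and two uncorrelated channels with

$$C=\operatorname{diag}(40,43),\qquad r(z)=8(1-z)\operatorname{diag}(1,-1).$$

Both channel spectra are positive, so such an input exists. Write $M^T=[a\ \ b_1\ \ b_2]$, with unit norm and $b_1,b_2>0$. For $\theta=\ln(b_1/b_2)$, equation (5) gives

$$\dot a=8(1-a)(1-a^2)\tanh\theta,\qquad \dot\theta=-(4a-1)(4a-3).$$

The function

$$\ln\cosh\theta+\int_{3/4}^a\frac{(4\tau-1)(4\tau-3)}{8(1-\tau)(1-\tau^2)}\,d\tau$$

is conserved and has a nondegenerate local minimum at $(a,\theta)=(3/4,0)$. All nearby nonconstant solutions are periodic, so the pole $a$ does not converge.

*Example 4:* The exponent $\mu$ in Theorem 3 cannot be improved uniformly over networks. Let $v_j$ be a unit eigenvector of $C$ for $\lambda_j$.

For $j<k$, take $p=1$, $A_0=0$, and $B_0=(v_j+v_{j+1})^T$. By (17), $Bv_{j+1}$ decays with exponent exactly $\lambda_j-\lambda_{j+1}$.

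For $j=k$, take $p=2$, $A_0=e_1e_2^T$, and $B_0=e_1v_k^T$, where $e_1,e_2$ are the coordinate vectors. Then $A(t)=e^{-\lambda_kt}A_0$.

## V. Conclusions

With unit-gain feedback, the outcome of Oja's subspace flow depends on the temporal structure of the input. White input leaves the poles fixed, and the limit is determined by the controllability structure of the initial network. The same result gives exponential convergence of feedforward networks of any depth. Under Condition (P), which covers every nonwhite scalar input with exponentially decaying autocovariance, all but at most $nd$ poles of an admissible network tend to the unit circle.

Some questions remain open. When $\varphi$ has zeros in the closed disk, we have proved convergence of the poles in all cases, but convergence of the weights only under the hypothesis of Theorem 2, part 2). Initial norms above one have been treated only for white input and for feedforward networks. Finally, the separation of time scales behind (2) weakens as poles approach the circle, so the long-run behavior of (1) needs a separate analysis.

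## Appendix

*Proof of Theorem 1:* Note that $BC+AV=\sum_{j\ge0}A^jBC_j$. When $A^kB$ is differentiated using (5), the commutator terms telescope, leaving

$$\frac d{dt}(A^kB)=-\Sigma A^kB+\sum_{j\ge0}A^{j+k}BC_j+\sum_{i<k}A^iB\,V^TA^{k-1-i}B.$$

Block $k$ of $K(\Gamma^j\otimes C_j)$ is $A^{j+k}BC_j$. This gives the first of the equations

$$\dot K=-\Sigma K+K\mathcal H,\qquad \dot\Delta=-\Sigma\Delta-\Delta\Sigma. \tag{20}$$

The second follows from $\dot M=ZM-M\Sigma$ and $M^TZM=\Sigma$. Uniqueness for linear equations now gives (8).

The derivative of $\operatorname{tr}h(A)$ is $\operatorname{tr}[h'(A)\dot A]$. The commutator in (5) contributes nothing to it, because $h'(A)$ commutes with $A$. This proves (9).

Let $M(0)$ be admissible, and let $[0,t_*)$ be the maximal interval of existence. By (8), $M(t)$ is admissible on this interval. By (6), $G\le I$ and $\Sigma$ is bounded, so $\dot M$ is bounded. The companion matrices with spectrum in the closed disk form a compact set, on which $\sum_j\Gamma^j\otimes C_j$ is continuous. Thus $\mathcal H$ is bounded too.

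If $t_*<\infty$, then $M$, $L^{\pm1}$, and $\Phi^{\pm1}$ have limits at $t_*$. By (8), the limit of $M$ is admissible and hence stable. The solution can then be continued, a contradiction. □

*Proof of Theorem 2:* Apply the Main Theorem with $\varphi=r$. Write $b=B$ and $\varepsilon=e^{-\kappa t}$. Grouping the terms of (4) by $k-l$ and using (14), we obtain

$$\Sigma=CG+g(A)G+Gg(A)^T=CI+g(A)+g(A)^T+O(\varepsilon). \tag{21}$$

Insert this into (5), together with $V=r(A)b$ and $bb^T=I-AA^T+O(\varepsilon)$. The result is

$$\dot A=r(A)^T(I-A^TA)+O(\varepsilon),\qquad \dot b=-r(A)^TA^Tb+O(\varepsilon). \tag{22}$$

For large $t$, put $\hat M=M(M^TM)^{-1/2}$. By (13) and (20), both $\hat M-M$ and its derivative are $O(\varepsilon)$. Hence (22) also holds for $\hat M^T=[\hat A\ \ \hat b]$. Complete $\hat M^T$ to the unique orthogonal matrix $U$ of determinant one, and define

$$U=\begin{bmatrix}\hat A&\hat b\\ u^T&u_0\end{bmatrix},\qquad m=r(\hat A)^Tu,\qquad \Omega(\eta)=\begin{bmatrix}0&\eta\\-\eta^T&0\end{bmatrix}.$$

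Orthogonality gives $I-\hat A^T\hat A=uu^T$ and $\hat A^T\hat b=-u_0u$. By (22), the first $p$ rows of $\dot UU^T$ are therefore $[0\ \ m]+O(\varepsilon)$. Since $\dot UU^T$ is skew-symmetric,

$$\dot U=\Omega(m)U+O(\varepsilon). \tag{23}$$

Orthogonality also gives

$$\|m\|^2=\|r(\hat A)\|_F^2-\|g(\hat A)\|_F^2=\|r(\hat A)\hat b\|^2.$$

By (12), $m$ is square integrable and tends to zero. In particular, $\dot A\to0$.

We prove 1) and 3) first. For $n=1$ we have $K\mathcal H=(CI+g(A))K+KT$. Thus (20) and (21) give

$$\dot K=\big(-g(A)^T+O(\varepsilon)\big)K+KT.$$

Write $K=\Psi_1K(0)\Psi_2$, where $\dot\Psi_1=(-g(A)^T+O(\varepsilon))\Psi_1$ and $\dot\Psi_2=\Psi_2T$, both starting from $I$. Since $T\to0$, we have $\|\Psi_2^{\pm1}\|=e^{o(t)}$. The matrix $K(0)$ is invertible, and $\|b\|\le\|K\|\le\sqrt p\,\|b\|$. Lemma 2 with $N=-g(A)^T$ yields

$$\lim_{t\to\infty}t^{-1}\ln\|b\|=-\sigma,\qquad \sigma=\min_j\operatorname{Re}g(\zeta_j). \tag{24}$$

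As $\|b\|\le1$, we must have $\sigma\ge0$. Since $2\operatorname{Re}g(e^{i\omega})=S(\omega)-C$, this proves the inequality in 1). At a limit point (10), $g(A_2)=0$ and $A_1$ is orthogonal. The statement about $\Sigma$ therefore follows from (21).

Under the hypothesis of 3), $M$ converges, $b(\infty)=0$, and all $\zeta_j$ lie on the circle. We have $\|M-M(\infty)\|\ge\|b\|$. If $\sigma=0$, this bound and the boundedness of $M$ prove (16). If $\sigma>0$, then (15) and (24) give $\|A-A(\infty)\|\le e^{-(2\sigma+o(1))t}$, and (16) follows again.

It remains to prove 2). We know only that the velocity in (23) is square integrable, so we integrate by parts. The vector $m$ is a smooth function of $U$. In the direction $\Omega(\eta)U$, the variations of $\hat A$ and $u$ are $\eta u^T$ and $-\hat A^T\eta$. By Cauchy's formula, the variation of $m$ is $J\eta$, where

$$J=-g(\hat A)^T+\frac1{2\pi i}\oint r(z)w(z)w(z)^T\,dz,\qquad w(z)=(zI-\hat A^T)^{-1}u.$$

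The contour is a circle slightly larger than the unit circle, and $J$ is a smooth function of $U$. By (23),

$$\dot m=Jm+O(\varepsilon),\qquad \dot J=O(\|m\|+\varepsilon). \tag{25}$$

We claim that $J$ is invertible at every limit point. In the basis of (10), the relation $uu^T=I-A^TA$ gives $u^T=[0\ \ u_2^T]$. Hence $J$ is block diagonal. Its first block is $-g(A_1)^T$, which is invertible because $r$ has no zero on the circle.

An eigenvector $v$ of $A_2$ with $u_2^Tv=0$ would satisfy $\|A_2v\|=\|v\|$, contradicting stability. So $u_2$ is a cyclic vector of $A_2^T$. Since $r(A_2)=0$ and the zeros of $r$ are simple, $A_2$ has distinct eigenvalues $z_i$, each a zero of $r$. Thus $u_2=\sum_iw_i$, where the $w_i$ form a basis of eigenvectors of $A_2^T$. The second block of $w(z)$ is $\sum_iw_i/(z-z_i)$. Taking residues, and using $g(A_2)=0$, we find that the second block of $J$ is

$$\sum_ir'(z_i)\,w_iw_i^T.$$

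This matrix is invertible, which proves the claim.

By compactness, $J^{-1}$ exists and is bounded for large $t$. Put $\eta=J^{-1}m$. Then $\eta\to0$, and (25) gives $\dot\eta=m+O(\|m\|^2+\varepsilon)$. By (23),

$$\frac d{dt}\big[(I-\Omega(\eta))U\big]=O(\|m\|^2+\varepsilon).$$

The right side is integrable. Hence $U$ converges, and so does $M$. □

*Proof of Theorem 3:* Here $V=0$. Equations (5) and (7) give $\frac d{dt}(LAL^{-1})=0$ and $\frac d{dt}(LB)=LBC$. These yield the first two formulas in (17). It follows that

$$\dot LL^T=L\Sigma L^T=\sum_{j=1}^k\lambda_je^{2\lambda_jt}G_j. \tag{26}$$

Adding the transpose and integrating gives the third formula. On bounded time intervals, $L^{\pm1}$ and hence $A$ and $B$ are bounded, while the poles are fixed. The solution therefore exists for all $t\ge0$.

Let $j\le k$, and suppose that $v=Q_jv$ and $v^TG_jv=0$. Then $v$ is orthogonal both to $\mathcal S_{j-1}$ and to the range of $G_j$. It is therefore orthogonal to $\mathcal S_j$, so $v=0$. Thus $\bar G>0$.

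Put $\Lambda=\sum_j\lambda_jQ_j$. For $i>j$ we have $Q_iG_j=0$, $Q_iA_0Q_j=0$, and $Q_iB_0\Pi_j=0$. Comparing blocks gives

$$\begin{aligned}
e^{2\lambda_jt}e^{-t\Lambda}G_je^{-t\Lambda}&=Q_jG_jQ_j+O(e^{-\mu t}),\\
e^{-t\Lambda}\Big(I-\sum_{j=1}^kG_j\Big)e^{-t\Lambda}&=Q_{k+1}+O(e^{-\mu t}),\\
e^{-t\Lambda}A_0e^{t\Lambda}&=\bar A+O(e^{-\mu t}),\\
e^{-t\Lambda}B_0e^{tC}&=\bar B+O(e^{-\mu t}).
\end{aligned} \tag{27}$$

Let $Y=e^{-t\Lambda}L$. By (17) and the first two lines of (27), $YY^T=\bar G+O(e^{-\mu t})$. Hence $Y^{\pm1}$ are bounded. By (26) and the first line of (27),

$$\dot YY^T=-\Lambda YY^T+\sum_{j=1}^k\lambda_jQ_jG_jQ_j+O(e^{-\mu t})=O(e^{-\mu t}).$$

Thus $Y=Y_\infty+O(e^{-\mu t})$ with $Y_\infty Y_\infty^T=\bar G$. In other words, $Y_\infty=\bar G^{1/2}R$ for an orthogonal matrix $R$. Finally,

$$A=Y^{-1}(e^{-t\Lambda}A_0e^{t\Lambda})Y,\qquad B=Y^{-1}(e^{-t\Lambda}B_0e^{tC}),$$

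and the last two lines of (27) give (18). □
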